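# An Elementary Proof of Quantitative Stability for Distributionally Robust Optimization With Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Zhang, Xu and Zhang for distributionally robust optimization (DRO) with decision dependent conic moment constraints. Under a Slater type condition and local Hölder continuity of the moment mapping, uniform in the random variable, the ambiguity set is locally Hölder continuous in total variation. Under Lipschitz and integrability conditions on the objective, so are the worst case expectation and, for a compact decision set, the minimax value. The proof adds to an infeasible distribution a small measure that cancels its residual, and then normalizes. It needs no minimax theorem, Lagrange duality or weak compactness. For a general moment mapping, the added measure is found from one square linear system and is carried by a fixed finite set. This removes the boundedness assumption on the objective. Under uniform perturbation bounds and first order growth, it also gives stability of the dual solutions. Two examples show that the Hölder and growth hypotheses of the original paper cannot be taken literally, and explain the form in which we state them.

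**Key words.** Distributionally robust optimization, conic moment constraints, Hoffman's lemma, Slater type condition, Hölder continuity

## 1 Introduction

We study the parametric minimax problem

$$
(P_u)\qquad \min_{x\in X}\ \sup_{P\in\mathcal P(x,u)}\ \mathbb E_P[f(x,\xi)], \tag{1.1}
$$

whose ambiguity set is

$$
\mathcal P(x,u):=\{P\in\mathscr P:\ \mathbb E_P[\Psi(x,u,\xi)]\in\mathcal K\}. \tag{1.2}
$$

Here $X\subset\mathbb R^n$ is nonempty and closed, $u$ belongs to a Banach space $U$, and $f:\mathbb R^n\times\mathbb R^k\to\mathbb R$ is continuous. The set $\mathscr P$ consists of the probability measures on a Borel set $\Xi\subset\mathbb R^k$. The mapping $\Psi$ is measurable in $\xi$ and takes values in a finite dimensional Euclidean space $Y$, such as a product of vector and matrix spaces. Finally, $\mathcal K\subset Y$ is a closed convex cone. We write $z=(x,u)$, denote the supremum in (1.1) by $v(z)$, and put $\vartheta(u):=\inf_{x\in X}v(x,u)$.

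Zhang, Xu and Zhang [13] proved that $\mathcal P$, $v$ and $\vartheta$ are locally Hölder continuous. We call these three assertions, [13, Theorems 2.1, 3.1 and 3.2], the *stability theorem*. Its principal hypotheses are a Slater type condition, a compact $X$, a bounded objective that is Lipschitz in $x$, and the separated form

$$
\Psi(z,\xi)=A(\xi)+B(z) \tag{1.3}
$$

with $B$ Hölder continuous.

Their proof rests on an error bound of Hoffman's type [3] that is locally uniform in $z$ [13, Lemma 2.1]. Following Sun and Xu [12], they derive it from a minimax theorem, Shapiro's conic duality [11], a decomposition of the dual feasible set and a compactness argument. They then pass to optimal values through a pseudometric and a theorem of Klatte. Further error bounds for moment systems were obtained by Liu, Pichler and Xu [4] and by Liu, Yuan and Zhang [5].

There is also an older, primal approach to error bounds. Robinson [8, 10] restores feasibility in a convex system by taking a convex combination with a point supplied by the Slater condition. The closest use of this device that we know is by Pfeiffer, Tan and Zhou [6, Lemma 5.5]. They mix probability measures to show that the value of a problem with expectation equalities and inequalities is Lipschitz in the right-hand side, for a fixed objective with bounded expectations. Chen and Roth [2] use mixtures to prove duality theorems in DRO. Mixing alone does not give uniform constants when the moment functions themselves change. For that one needs stability of the Slater condition, which is the subject of Robinson's perturbation theory in Banach spaces [9].

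Our proof takes the primal approach, and the mixing step is Robinson's. We write it as the identity

$$
Q-P=sP-\mu, \tag{1.4}
$$

where $Q$ is given, $P$ is feasible, and $\mu\ge0$ has mass $s$ proportional to the residual of $Q$. Integrating a test function against (1.4) gives the error bound. Integrating $f$ gives the estimate for $v$.

In the setting (1.3), $\mu$ is read off directly from the Slater condition. The stability theorem then requires no auxiliary theorem beyond a finite subcover of $X$. For the right-hand side perturbations treated in [6], this is their argument in homogeneous form, and we claim no improvement on it there. For general $\Psi$, we replace both duality and perturbation theory by the inversion of one matrix of order $\dim Y+1$. The same construction admits unbounded objectives and bounds the Lagrange multipliers.

Section 2 constructs $\mu$ (Lemma 2.1) and deduces the error bound (Lemma 2.2) and the stability of $\mathcal P$ (Theorem 2.1). Section 3 treats $v$ and $\vartheta$ (Theorems 3.1 and 3.2), which completes the stability theorem. Section 4 recovers the results of [13] on optimal solutions, and Section 5 gives an application.

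We depart from the wording of [13] in two places. We impose Hölder continuity between any two nearby points, which is how the proof in [13] uses it (Remark 2.1). We also read one occurrence of "second order growth" as first order growth (Remark 4.1). The Appendix shows that the literal statements fail.

**Notation.** The inner product of $Y$ is written $\bullet$, its closed unit ball is $\mathcal B$, and $\mathcal K^*:=\{\Lambda:\Lambda\bullet\eta\ge0\ \ \forall\eta\in\mathcal K\}$. We put $\langle\mu,h\rangle:=\int_\Xi h\,d\mu$. Any condition involving the integral of $\Psi$ includes the requirement that $\Psi$ be integrable. The symbols $d$, $\mathbb D$ and $\mathbb H$ denote the distance from a point to a set, the deviation $\mathbb D(S,S'):=\sup_{y\in S}d(y,S')$ (zero if $S=\emptyset$), and the Hausdorff distance. Changes in the moment mapping are measured by

$$
\Delta(z,z'):=\sup_{\xi\in\Xi}\|\Psi(z,\xi)-\Psi(z',\xi)\|\in[0,\infty].
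$$

Under (1.3), $\Delta(z,z')=\|B(z)-B(z')\|$.

## 2 Stability of the ambiguity set

### 2.1 Total variation metric

As in [13], let

$$
d_{TV}(P,Q):=\sup\big\{|\mathbb E_P[h]-\mathbb E_Q[h]|:\ h\text{ measurable},\ |h|\le1\big\}.
$$

The associated deviation and Hausdorff distance are $\mathbb D_{TV}$ and $\mathbb H_{TV}$.

### 2.2 Hoffman's lemma

Fix $z_0=(x_0,u_0)\in X\times U$. Neighborhoods are taken relative to $X\times U$.

**Assumption 2.1** *(a) The Slater type condition holds at $z_0$:*

$$
0\in\operatorname{int}\mathcal C,\qquad \mathcal C:=\{\mathbb E_P[\Psi(z_0,\xi)]-\eta:\ P\in\mathscr P,\ \eta\in\mathcal K\}. \tag{2.1}
$$

*(b) For each $\xi\in\Xi$, $\Psi(\cdot,\xi)$ is continuous at $z_0$.*

The first lemma says that any residual can be cancelled by a proportional amount of mass. Only its Part (i) is needed for the stability theorem under the hypotheses of [13].

**Lemma 2.1 (Cancelling a residual)** *Under Assumption 2.1, there are $r>0$ and a neighborhood $N$ of $z_0$ such that, for every $z\in N$ and $e\in Y$, some measure $\mu\ge0$ satisfies*

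$$
\mu(\Xi)=\|e\|/r,\qquad e+\langle\mu,\Psi(z,\cdot)\rangle\in\mathcal K. \tag{2.2}
$$

*More precisely:*

*(i) If $\Psi$ has the form (1.3), one may take any $r>0$ with $2r\mathcal B\subset\mathcal C$, and $N=\{z:\|B(z)-B(z_0)\|\le r\}$.*

*(ii) For any $\Psi$, one may choose $r$ and $N$ so that all the measures $\mu$ are carried by one finite set $\Xi_0\subset\Xi$.*

**Proof.** For $e=0$ take $\mu=0$. Otherwise put $s:=\|e\|/r$, so that $\|e/s\|=r$.

Part (i). The vector $B(z_0)-B(z)-e/s$ has norm at most $2r$. It therefore equals $\mathbb E_R[\Psi(z_0,\xi)]-\eta$ for some $R\in\mathscr P$ and $\eta\in\mathcal K$. This says that $e+s\,\mathbb E_R[\Psi(z,\xi)]=s\eta$, so $\mu:=sR$ satisfies (2.2).

Part (ii). Let $\mathcal C_0$ be the convex subset of $\mathcal C$ obtained from finitely supported $P$. Then $0\in\operatorname{int}\mathcal C_0$. Otherwise a supporting hyperplane in $Y$ would give $\Lambda\ne0$ with $\Lambda\bullet(\Psi(z_0,\xi)-\eta)\le0$ for all $\xi\in\Xi$ and $\eta\in\mathcal K$. Integration would give $\Lambda\bullet y\le0$ for all $y\in\mathcal C$, contrary to (2.1).

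Let $p:=\dim Y$, and choose a $p$-simplex in $\mathcal C_0$ with $0$ in its interior. Its vertices are $a_0(z_0),\dots,a_p(z_0)$, where

$$
a_i(z):=\mathbb E_{R_i}[\Psi(z,\xi)]-\eta_i
$$

with $R_i\in\mathscr P$ finitely supported and $\eta_i\in\mathcal K$. Let $\Xi_0$ be the union of the supports. Define the linear map

$$
T(z):\mathbb R^{p+1}\to Y\times\mathbb R,\qquad T(z)w:=\Big(\sum_i w_ia_i(z),\ \sum_i w_i\Big).
$$

By Assumption 2.1 (b), $T$ is continuous at $z_0$. The map $T(z_0)$ is invertible, and the entries of $T(z_0)^{-1}(0,1)$ are positive, being the barycentric coordinates of an interior point. By continuity of inversion, there are $N$ and $r>0$ such that $T(z)^{-1}(y,1)$ exists and has positive entries for all $z\in N$ and $\|y\|\le r$.

Now take

$$
w:=T(z)^{-1}(-e,s)=s\,T(z)^{-1}(-e/s,1)\ge0,\qquad \mu:=\sum_i w_iR_i.
$$

Then $\mu(\Xi)=s$ and $e+\langle\mu,\Psi(z,\cdot)\rangle=\sum_i w_i\eta_i\in\mathcal K$. ■

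The first paragraph of Part (ii) proves a weak form of Richter's classical theorem [7] that moments can be realized by finitely many atoms.

**Lemma 2.2 (Hoffman's lemma for the moment system)** *Let Assumption 2.1 hold, and take $r$ and $N$ from either part of Lemma 2.1. Let $z\in N$, let $\Psi(z,\cdot)$ be integrable with respect to $Q\in\mathscr P$, and put $s:=d(\mathbb E_Q[\Psi(z,\xi)],\mathcal K)/r$. Then there are $P\in\mathcal P(z)$ and a measure $\mu$ from that part of Lemma 2.1, of mass $s$, such that*

$$
Q-P=sP-\mu. \tag{2.3}
$$

*In particular,*

$$
d_{TV}(Q,\mathcal P(z))\le\frac2r\,d(\mathbb E_Q[\Psi(z,\xi)],\mathcal K). \tag{2.4}
$$

**Proof.** Write $\mathbb E_Q[\Psi(z,\xi)]=\eta+e$ with $\eta\in\mathcal K$ and $\|e\|=rs$. Take $\mu$ from (2.2) and set $P:=(Q+\mu)/(1+s)$. This is a probability measure, it satisfies (2.3), and

$$
(1+s)\,\mathbb E_P[\Psi(z,\xi)]=\eta+\big(e+\langle\mu,\Psi(z,\cdot)\rangle\big)\in\mathcal K.
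$$

Hence $P\in\mathcal P(z)$. Both $sP$ and $\mu$ have mass $s$, so (2.3) gives $d_{TV}(Q,P)\le2s$. ■

Inequality (2.4) is [13, Lemma 2.1]. Taking for $Q$ a Dirac measure shows that $\mathcal P(z)\ne\emptyset$ for all $z\in N$.

### 2.3 Hölder continuity of the ambiguity set

**Assumption 2.2** *There are $\gamma\ge0$ and $\nu_1,\nu_2\in(0,1]$ such that, for all $z=(x,u)$ and $z'=(x',u')$ near $z_0$,*

$$
\Delta(z,z')\le\gamma\big(\|x-x'\|^{\nu_1}+\|u-u'\|^{\nu_2}\big). \tag{2.5}
$$

Under (1.3), this is local Hölder continuity of $B$. It implies Assumption 2.1 (b).

**Theorem 2.1 (Hölder continuity of $\mathcal P$)** *Under Assumption 2.1, with $r$ and $N$ as in Lemma 2.1,*

$$
\mathbb H_{TV}(\mathcal P(z),\mathcal P(z'))\le\frac2r\,\Delta(z,z')\qquad\text{for all }z,z'\in N. \tag{2.6}
$$

*If Assumption 2.2 also holds, the left side is at most $\frac{2\gamma}{r}(\|x-x'\|^{\nu_1}+\|u-u'\|^{\nu_2})$ for $z,z'$ near $z_0$.*

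**Proof.** We may assume $\Delta(z,z')<\infty$. If $Q\in\mathcal P(z)$, then $\Psi(z',\cdot)$ is $Q$-integrable and

$$
d(\mathbb E_Q[\Psi(z',\xi)],\mathcal K)\le\|\mathbb E_Q[\Psi(z',\xi)-\Psi(z,\xi)]\|\le\Delta(z,z'). \tag{2.7}
$$

Apply (2.4) at $z'$, and then interchange $z$ and $z'$. ■

**Remark 2.1** In [13, Assumption 2.1], inequality (2.5) is displayed only for $z'=z_0$, but it is applied to arbitrary pairs in [13, (2.36)]. Example 6.1 shows that all three assertions of the stability theorem fail under the displayed condition alone. Estimates (2.6) and (3.1) below need no Hölder hypothesis. Thus, if (2.5) is known only for $z'=z_0$, they still give the Hölder bounds for $\mathcal P$ and $v$ with $z'=z_0$.

## 3 Stability of the optimal values

We keep parts (a) and (b) of [13, Assumption 3.1]. The weak compactness, uniform integrability and boundedness hypotheses of [13, Theorems 3.1 and 3.2] are not needed.

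**Assumption 3.1** *There is a set $\hat{\mathcal P}\subset\mathscr P$, containing $\mathcal P(z)$ for all $z$ near $z_0$, such that:*

*(a) $|f(x,\xi)-f(x',\xi)|\le\kappa(\xi)\|x-x'\|$ for all $x,x'\in X$ and $\xi\in\Xi$, where $L:=\sup_{P\in\hat{\mathcal P}}\mathbb E_P[\kappa(\xi)]<\infty$;*

*(b) $\sup_{P\in\hat{\mathcal P}}|\mathbb E_P[f(x_0,\xi)]|<\infty$.*

**Theorem 3.1 (Hölder continuity of $v$)** *Under Assumptions 2.1 and 3.1, there are $r,M>0$ such that, for all $z,z'$ near $z_0$, we have $|v(z)|\le M$ and*

$$
|v(z)-v(z')|\le L\|x-x'\|+\frac{2M}{r}\,\Delta(z,z'). \tag{3.1}
$$

*If Assumption 2.2 also holds, there is $C>0$ such that, for all $z,z'$ near $z_0$,*

$$
|v(z)-v(z')|\le C\big(\|x-x'\|^{\nu_1}+\|u-u'\|^{\nu_2}\big). \tag{3.2}
$$

**Proof.** If $\Psi$ has the form (1.3) and $f$ is bounded on $X\times\Xi$, as in [13], use Lemma 2.1 (i) and put $\Xi_0:=\Xi$. Otherwise use Lemma 2.1 (ii). Shrink $N$ so that it is bounded and $\mathcal P(z)\subset\hat{\mathcal P}$ on $N$. In either case, Assumption 3.1 and the continuity of $f$ give $M>0$ such that

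$$
|\mathbb E_P[f(x,\xi)]|\le M,\qquad \sup_{\xi\in\Xi_0}|f(x,\xi)|\le M\qquad\text{for all }(x,u)\in N,\ P\in\hat{\mathcal P}.
$$

In particular, $|v|\le M$ on $N$.

Let $z,z'\in N$ with $\Delta(z,z')<\infty$, and let $Q\in\mathcal P(z)$. By (2.7), Lemma 2.2 at $z'$ gives (2.3) with $P\in\mathcal P(z')$ and $s\le\Delta(z,z')/r$. Integrating $f(x,\cdot)$ against (2.3), we obtain

$$
\begin{aligned}
\mathbb E_Q[f(x,\xi)]&=\mathbb E_P[f(x,\xi)]+s\,\mathbb E_P[f(x,\xi)]-\langle\mu,f(x,\cdot)\rangle\\
&\le v(z')+L\|x-x'\|+2Ms.
\end{aligned}
$$

Take the supremum over $Q$ and interchange $z$ and $z'$ to get (3.1). Since $t\le t^{\nu_1}$ on $[0,1]$, (3.2) follows from (2.5). ■

**Theorem 3.2 (Hölder continuity of $\vartheta$)** *Let $X$ be compact, and let Assumptions 2.1, 2.2 and 3.1 hold at $(x,u_0)$ for every $x\in X$. The constants and exponents may depend on $x$. Then there are $C,\nu>0$ such that*

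$$
|\vartheta(u)-\vartheta(u')|\le C\|u-u'\|^{\nu}\qquad\text{for all }u,u'\text{ near }u_0. \tag{3.3}
$$

*If $\nu_2$ does not depend on $x$, one may take $\nu=\nu_2$.*

**Proof.** By Theorem 3.1, each $(x,u_0)$ has an open product neighborhood on which $v$ is bounded and (3.2) holds. Finitely many of these, say $X_j\times U_j$, cover $X\times\{u_0\}$. Let $C$ be the largest of their constants and $\nu$ the smallest of their exponents $\nu_2$. For $u,u'\in\bigcap_jU_j$ with $\|u-u'\|\le1$, both values of $\vartheta$ are finite, and

$$
|\vartheta(u)-\vartheta(u')|\le\sup_{x\in X}|v(x,u)-v(x,u')|\le C\|u-u'\|^\nu. \qquad ■
$$

This completes the proof of the stability theorem.

## 4 Stability of the optimal solutions

The results of [13] on optimal solutions concern the dual objective

$$
\psi(z,\Lambda):=\sup_{\xi\in\Xi}\,[f(x,\xi)+\Lambda\bullet\Psi(z,\xi)].
$$

Let $\mathbb S(x,u)$ be the set of minimizers of $\psi(x,u,\cdot)$ over $\mathcal K^*$. Let $\mathbb S(u)$ be the set of minimizers of $\psi(\cdot,u,\cdot)$ over $X\times\mathcal K^*$. Conic duality [11] explains the relevance of these programs to (1.1), but their stability follows from Lemma 2.1 without it.

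**Lemma 4.1 (Uniform coercivity)** *Under Assumption 2.1, there are $r,M>0$ such that $\psi(z,\Lambda)\ge r\|\Lambda\|-M$ for all $\Lambda\in\mathcal K^*$ and all $z$ near $z_0$.*

**Proof.** Use Lemma 2.1 (ii), and choose $M$ with $f(x,\xi)\ge-M$ for $\xi\in\Xi_0$ and $x$ near $x_0$. This settles $\Lambda=0$. Otherwise take $e=-\Lambda$ in (2.2) and form the inner product with $\Lambda$:

$$
\langle\mu,\Lambda\bullet\Psi(z,\cdot)\rangle\ge\|\Lambda\|^2=r\|\Lambda\|\,\mu(\Xi_0).
$$

Hence $\Lambda\bullet\Psi(z,\xi)\ge r\|\Lambda\|$ for some $\xi\in\Xi_0$. ■

Let $W$ be a subset of a normed space. We say that $g:W\to\mathbb R\cup\{+\infty\}$ has *first order growth with constant* $\alpha>0$ if it attains a finite minimum and

$$
g(y)\ge\min g+\alpha\,d(y,\operatorname{argmin}g)\qquad\text{for all }y\in W.
$$

The next argument is of a standard kind; compare [1, Section 4.4].

**Lemma 4.2** *Let $g_0,g:W\to\mathbb R\cup\{+\infty\}$ have sets of minimizers $S_0$ and $S$, and let both be at least $r\|y\|-M$, where $r>0$. Suppose that each is at most the other plus $\varepsilon(1+\|y\|)$, where $0\le\varepsilon\le1$. If $g_0$ has first order growth with constant $\alpha$, then $\mathbb D(S,S_0)\le c\varepsilon$, where $c$ depends only on $r$, $M$, $\alpha$ and $\min g_0$. If $g$ has the same growth, then $\mathbb H(S,S_0)\le c\varepsilon$.*

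**Proof.** Points of $S_0$ have norm at most $\rho_0:=(\min g_0+M)/r$. Thus $\inf g\le\min g_0+1+\rho_0$, and points of $S$ have norm at most $\rho:=\rho_0+(1+\rho_0)/r$. Put $\delta:=\varepsilon(1+\rho)$. For $y\in S$ and $y_0\in S_0$,

$$
g_0(y)\le g(y)+\delta\le g(y_0)+\delta\le\min g_0+2\delta.
$$

Hence $d(y,S_0)\le2\delta/\alpha$. In the same way $g(y_0)\le\min g+2\delta$, which gives the second assertion. ■

**Theorem 4.1 (Dual solutions of the inner problem)** *Suppose that (2.1) holds and that $\psi(z_0,\cdot)$ has first order growth on $\mathcal K^*$. Suppose also that, for some $\sigma,\ell\ge0$ and $\nu\in(0,1]$ and all $z$ near $z_0$,*

$$
\Delta(z,z_0)\le\sigma\|z-z_0\|^\nu,\qquad \sup_{\xi\in\Xi}|f(x,\xi)-f(x_0,\xi)|\le\ell\|x-x_0\|.
$$

*Then there is $C>0$ such that $\mathbb D(\mathbb S(z),\mathbb S(z_0))\le C\|z-z_0\|^\nu$ for $z$ near $z_0$. If first order growth holds with one constant for all $z$ near $z_0$, such a bound also holds for $\mathbb H$.*

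**Proof.** The hypotheses imply Assumption 2.1. By Lemma 4.1, we may apply Lemma 4.2 on $W=\mathcal K^*$ with $g_0=\psi(z_0,\cdot)$, $g=\psi(z,\cdot)$ and $\varepsilon=\max\{\ell\|x-x_0\|,\sigma\|z-z_0\|^\nu\}$. ■

**Theorem 4.2 (Solutions of the dualized problem $(P_u)$)** *Let $X$ be compact, and let Assumption 2.1 hold at $(x,u_0)$ for every $x\in X$. Suppose that $\psi(\cdot,u_0,\cdot)$ has first order growth on $X\times\mathcal K^*$ and that, for some $\sigma,\nu>0$ and all $u$ near $u_0$,*

$$
\sup_{x\in X}\Delta((x,u),(x,u_0))\le\sigma\|u-u_0\|^\nu.
$$

*Then there is $C>0$ such that $\mathbb D(\mathbb S(u),\mathbb S(u_0))\le C\|u-u_0\|^\nu$ for $u$ near $u_0$. If first order growth holds with one constant for all $u$ near $u_0$, such a bound also holds for $\mathbb H$.*

**Proof.** Lemma 4.1, a finite cover and the boundedness of $X$ give $r,M>0$ such that $\psi(x,u,\Lambda)\ge r\|(x,\Lambda)\|-M$ on $W=X\times\mathcal K^*$ for all $u$ near $u_0$. Apply Lemma 4.2 with $g_0=\psi(\cdot,u_0,\cdot)$, $g=\psi(\cdot,u,\cdot)$ and $\varepsilon=\sigma\|u-u_0\|^\nu$. ■

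**Remark 4.1** These theorems contain [13, Theorems 4.1 and 4.2], with one qualification. Part (ii) of [13, Theorem 4.1] speaks of second order growth, whereas its hypothesis (d) and [13, Theorem 4.2 (ii)] use first order growth. Under the hypotheses of that theorem, $\psi(z,\cdot)$ is Lipschitz and $\mathbb S(z)$ is bounded. Quadratic growth on all of $\mathcal K^*$ is therefore impossible unless $\mathcal K^*=\{0\}$. Quadratic growth near $\mathbb S(z)$ does not give the stated rate, by Example 6.2. We have therefore used first order growth throughout.

## 5 An application

Take $\Xi=\mathbb R^k$ and the mean and covariance ambiguity set of [13, Section 5.1],

$$
\mathcal P(z)=\big\{P\in\mathscr P:\ \mathbb E_P[\xi]=m(z),\ \ \mathbb E_P[(\xi-m(z))(\xi-m(z))^T]\preceq\Sigma(z)\big\},
$$

where $\Sigma(z)$ is symmetric.

**Corollary 5.1** *Let $m$ and $\Sigma$ be Lipschitz near $z_0$, with $\Sigma(z_0)\succ0$. Let $f(\cdot,\xi)$ be Lipschitz on $X$ with modulus at most $c(1+\|\xi\|^2)$, and let $|f(x_0,\xi)|\le c(1+\|\xi\|^2)$, for some constant $c$. Then $\mathcal P$ (under $\mathbb H_{TV}$) and $v$ are Lipschitz near $z_0$.*

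**Proof.** Let $\mathcal K$ be the product of $\{0\}\subset\mathbb R^k$ and the positive semidefinite cone, and put

$$
\Psi(z,\xi):=\big(\xi-m(z),\ \Sigma(z)+m(z)m(z)^T-\xi\xi^T\big).
$$

This has the form (1.3), and Assumption 2.2 holds with $\nu_1=\nu_2=1$. For every small vector $y$ and small symmetric matrix $Z$, we have $\Psi(z_0,m(z_0)+y)-(y,Z)\in\mathcal K$, because $\Sigma(z_0)\succ0$. Dirac measures therefore verify (2.1).

Finally, $\mathbb E_P[\|\xi\|^2]\le\operatorname{tr}\Sigma(z)+\|m(z)\|^2$ on $\mathcal P(z)$. So Assumption 3.1 holds with $\hat{\mathcal P}$ the union of the sets $\mathcal P(z)$ for $z$ near $z_0$. Apply Theorems 2.1 and 3.1. ■

The corollary includes $f(x,\xi)=x^T\xi$, which is excluded in general by the boundedness hypothesis of [13, Theorem 3.1].

## References

[1] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

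[2] L. L. Chen and J. Roth, Repair-based duality for distributionally robust optimization via conditional-moment optimal transport, arXiv:2603.20503, 2026.

[3] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, Vol. 49, pp. 263-265, 1952.

[4] Y. Liu, A. Pichler and H. Xu, Discrete approximation and quantification in distributionally robust optimization, *Mathematics of Operations Research*, Vol. 44, pp. 19-37, 2019.

[5] Y. Liu, X. Yuan and J. Zhang, Discrete approximation scheme in distributionally robust optimization, *Numerical Mathematics: Theory, Methods and Applications*, Vol. 14, pp. 285-320, 2021.

[6] L. Pfeiffer, X. Tan and Y. Zhou, Duality and approximation of stochastic optimal control problems under expectation constraints, arXiv:2007.00561, version of July 2021.

[7] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, Vol. 3, pp. 147-162, 1957.

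[8] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM Journal on Control*, Vol. 13, pp. 271-273, 1975.

[9] S. M. Robinson, Stability theory for systems of inequalities. Part I: Linear systems, *SIAM Journal on Numerical Analysis*, Vol. 12, pp. 754-769, 1975.

[10] S. M. Robinson, Regularity and stability for convex multivalued functions, *Mathematics of Operations Research*, Vol. 1, pp. 130-143, 1976.

[11] A. Shapiro, On duality theory of conic linear problems, in *Semi-Infinite Programming: Recent Advances*, M. A. Goberna and M. A. López, eds., Kluwer, pp. 135-165, 2001.

[12] H. Sun and H. Xu, Convergence analysis for distributionally robust optimization and equilibrium problems, *Mathematics of Operations Research*, Vol. 41, pp. 377-401, 2016.

[13] J. Zhang, H. Xu and L. Zhang, Quantitative stability analysis for distributionally robust optimization with moment constraints, *Optimization Online*, preprint dated September 17, 2015. All numbering and comments refer to this version.

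## 6 Appendix

The following examples justify Remarks 2.1 and 4.1. No proof above depends on them.

**Example 6.1 (A Hölder bound at the base point is not enough)** Let $X=[0,1]$, $U=\mathbb R$, $u_0=0$, $\Xi=\{0,1\}$, $\mathcal K=\{0\}\subset\mathbb R$ and $f(x,\xi)=\xi$. Put $\Psi(z,\xi)=\xi-b(z)$, where

$$
b(0,u):=\tfrac12,\qquad b(x,u):=\tfrac12-\tfrac14\min\{x,\ |u|e^{1/x}\}\quad(x>0).
$$

At every $z_0=(x_0,0)$, condition (2.1) holds with $\mathcal C=[-\frac12,\frac12]$. Inequality (2.5) also holds there with $z'=z_0$, for any exponents in $(0,1]$. Indeed, $b$ is locally Lipschitz where $x>0$, and $|b(x,u)-b(0,0)|\le x/4$. The remaining hypotheses of [13, Theorems 2.1, 3.1 and 3.2] hold with $\hat{\mathcal P}=\mathscr P$.

The set $\mathcal P(z)$ consists of the Bernoulli law with mean $b(z)$, so $v=b$. Let $u_x:=xe^{-1/x}$ for $x>0$. Then

$$
\tfrac12\,\mathbb H_{TV}(\mathcal P(x,0),\mathcal P(x,u_x))=v(x,0)-v(x,u_x)=\tfrac x4\le\vartheta(0)-\vartheta(u_x).
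$$

For every $\nu>0$, $x/u_x^\nu\to\infty$ as $x\downarrow0$. Hence all three Hölder conclusions fail.

**Example 6.2 (Quadratic growth is not enough)** Let $X=[0,1]$, $x_0=0$, $\Xi=[-1,1]$, $\mathcal K=\{0\}\subset\mathbb R$, $\Psi=\xi$ and $f(x,\xi)=\min\{x,\xi^2\}-|\xi|$. The supremum defining $\psi$ is attained at $|\xi|\in\{0,\sqrt x,1\}$. With $a:=|\Lambda|-1$, this gives

$$
\psi(z,\Lambda)=\max\{0,\ a\sqrt x+x,\ a+x\},\qquad \mathbb S(z)=\{\Lambda:|\Lambda|\le1-\sqrt x\}.
$$

In particular $\psi(z_0,\Lambda)=d(\Lambda,\mathbb S(z_0))$, and hypotheses (a)-(d) of [13, Theorem 4.1] hold for every $\nu\in(0,1)$.

Suppose that $t:=d(\Lambda,\mathbb S(z))\in(0,1]$, so that $t=a+\sqrt x$. If $a\le0$, then $\psi\ge t\sqrt x\ge t^2$. If $a>0$, then $a\le 1$ and $\psi\ge a^2+x\ge t^2/2$. Thus quadratic growth holds near $\mathbb S(z)$, uniformly in $z$. Nevertheless $\mathbb H(\mathbb S(z),\mathbb S(z_0))=\sqrt x$, which is not $O(x^\nu)$ for any $\nu>\frac12$.
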